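# Optimal Algorithms for the Random-Order Model without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

In random-order online optimization, an adversary fixes $T$ losses and the learner meets them in uniformly random order. Only the average of the losses has to be convex. Existing dimension-free guarantees for this model assume that every loss is smooth. We show that smoothness is unnecessary. For $G$-Lipschitz, possibly non-convex losses on a domain of diameter $D$, an ensemble of stochastic gradient descent runs has expected regret $O(GD\sqrt T)$. When the average is $\lambda$-strongly convex, the bound is $O(G^2\log T/\lambda)$. Both rates are optimal. On unbounded domains we obtain $O\big(G(1+\|u\|)\sqrt{T\log(2+\|u\|)}\big)$ against every comparator $u$. Our algorithms revisit old losses, and we prove that this is necessary. If only the current loss may be queried, the dimension-free minimax rates are $\Theta(GDT^{2/3})$ and $\Theta(G^2T^{1/3}/\lambda)$, for any finite number of queries per round.

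## 1 Introduction

We study online optimization over a convex set $\mathcal X\subseteq\mathbb R^d$. In each of $T$ rounds the learner commits to a point and then sees that round's loss. Performance is measured by regret, the excess of the learner's total loss over that of a fixed point $u$. If every loss is convex, online gradient descent has regret $O(\sqrt T)$ [1]. If every loss is strongly convex, it has regret $O(\log T)$ [2]. Neither bound involves the dimension or a smoothness constant.

For i.i.d. losses, the same bounds hold as soon as the *expected* loss is convex. Garber, Korcia and Levy [3] asked how much of this survives in the *random-order model*, where the losses are chosen adversarially and then shuffled, and only their average is convex. Sherman, Koren and Mansour [4] obtained dimension-free logarithmic regret for strongly convex averages. Both works assume that each loss has a Lipschitz gradient. This excludes Lipschitz losses with kinks, and the assumption is not needed in either the adversarial convex model or the i.i.d. model. To our knowledge, it has remained open whether the optimal dimension-free rates are attainable without it.

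We settle this question with an analysis resembling one that Wang, Barik, Zhao and Tan [5] use for the stochastically extended adversarial (SEA) model. They express the difficult part of the regret through the movement $\sum_t\|x_t-x_{t-1}\|^2$ of a base learner, and pay for it with a stability term supplied by that learner. They also confine the base learners to balls of radii $2^j$, so that each pays at its own scale, a device we adopt for unbounded domains in Section 4. In our setting, movement measures how much the learner overfits the losses it has already seen. The base learner of [5] needs convex conditional mean losses, which are unavailable here. We use an ensemble whose mean is a reverse martingale, and whose total squared movement is therefore bounded.

**Table 1.** Expected regret when only the average loss is convex. Here $\beta$ is the smoothness constant of the individual losses.

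| Algorithm | Free of $\beta$ | Free of $d$ | Convex average | Strongly convex average |
|---|---|---|---|---|
| Garber et al. [3] | ✗ | ✗ | | $\mathrm{polylog}\,T$ |
| Sherman et al. [4] | ✗ | ✓ | | $O(\log T)$ |
| Exponential weights on a net | ✓ | ✗ | $O(GD\sqrt{dT\log T})$ | |
| **Bagged SGD** (Theorem 3.2) | ✓ | ✓ | $O(GD\sqrt T)$ | $O(G^2\log T/\lambda)$ |
| **Comparator-adaptive version** (Theorem 4.1) | ✓ | ✓ | $\tilde O(G(1+\lVert u\rVert)\sqrt T)$ | |
| **Best single-pass algorithm** (Theorem 5.1) | ✓ | ✓ | $\Theta(GDT^{2/3})$ | $\Theta(G^2T^{1/3}/\lambda)$ |

**Main Contributions.**

1. We give a black-box reduction from random-order learning to i.i.d. learning. Its overhead depends on the i.i.d. learner only through the variance of its output. Applied to stochastic gradient descent (SGD), it gives the minimax rates with no smoothness assumption, using at most $T^2$ gradient evaluations.

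2. We remove the need for a bounded domain and obtain a regret bound that adapts to the norm of the comparator.

3. We determine the minimax rates of algorithms that never return to an earlier loss. They are polynomially worse, even for randomized algorithms. This separates random order from i.i.d. sampling, where one gradient per round suffices.

### 1.1 Related Work

The closest work is [4]. Two ingredients of our upper bound appear there: simulating sampling with replacement from a shuffled stream, and relating stability to generalization for sampling without replacement. Their stability analysis of SGD uses smoothness. Dong and Yoshida [6] and Sakaue and Yoshida [7] convert offline algorithms of low average sensitivity into random-order algorithms. We make no sensitivity assumption on the learner being converted. Bernasconi et al. [8] adapt stochastic algorithms to random order for problems such as prediction with delays and bandits with switching costs.

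Sachs et al. [9] introduced the SEA model and treated shuffled convex losses as a special case. Chen et al. [10] weakened the assumption to convexity of each conditional mean loss. Parameter-free guarantees were given in [5] and developed further in [11]. The use of negative stability terms goes back to [12, 13]. Combining learners on nested balls through multi-scale experts goes back to [14], and our meta-algorithm is the corrected update of [15].

Bagging is due to Breiman [16]. Soloff, Barber and Willett [17] proved that it stabilizes arbitrary bounded algorithms, including Hilbert-valued ones. Our movement bound is a statement of this kind. We derive it from the classical reverse-martingale property of U-statistics [18].

Our lower bound uses random rotations [19] and the variational formula for conditional value-at-risk [20]. It also borrows two ideas from stochastic convex optimization: gradients can record the sample in the iterate [21], and accurate learners must memorize many samples [22].

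## 2 Problem Setup and Preliminaries

This section defines the model, reviews what known methods give, and identifies the obstacle.

### 2.1 Problem Setup of the Random-Order Model

Let $\mathcal X\subseteq\mathbb R^d$ be nonempty, closed and convex. An adversary fixes losses $f_1,\dots,f_T$ with average $F=\frac1T\sum_i f_i$. A uniform permutation $\pi$ of $[T]$ is then drawn. In round $t$ the learner, who knows $T$, plays $x_t\in\mathcal X$ and receives $f_{\pi(t)}$. Except in Section 5, it may store the losses it has received. The regret is

$$
\mathfrak R_T(u)=\sum_{t=1}^T f_{\pi(t)}(x_t)-T F(u).
$$

The best point in hindsight minimizes $F$ and does not depend on $\pi$. We denote it by $x^*$ when it exists. Each result states which of the following assumptions it uses.

**Assumption 2.1 (Bounded gradients).** Each $f_i$ is differentiable, and $\|\nabla f_i\|\le G$ on $\mathcal X$.

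**Assumption 2.2 (Bounded domain).** The diameter of $\mathcal X$ is at most $D$.

**Assumption 2.3 (Convex average).** $F$ is convex on $\mathcal X$.

**Assumption 2.4 (Strongly convex average).** $F$ is $\lambda$-strongly convex on $\mathcal X$.

**Remark 2.5 (Non-differentiable losses).** Differentiability is only a convenience. Suppose the losses are merely $G$-Lipschitz on a domain of diameter $D$. The learner can replace $f_i$ by $x\mapsto\mathbb E f_i((1-\theta)x+\theta W)$, where $W$ has a smooth density supported on a compact ball in the relative interior of $\mathcal X$. The new losses are differentiable within the affine hull of $\mathcal X$ and are $G$-Lipschitz. Their average is convex, with modulus $(1-\theta)^2\lambda$ in the strongly convex case. The regret changes by at most $2\theta GDT$. None of our bounds involves a smoothness constant, so $\theta$ can be arbitrarily small.

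**Notations.** Norms are Euclidean unless stated otherwise, $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$, and $(a)_+=\max\{a,0\}$. The set of indices seen by round $t$ is $P_t=\{\pi(1),\dots,\pi(t)\}$. For $1\le t<T$, let $F_t^{\rm in}$ and $F_t^{\rm out}$ be the averages of the losses inside and outside $P_t$. Then

$$
F_t^{\rm out}=F+O_t,\qquad O_t:=\tfrac tT\big(F_t^{\rm out}-F_t^{\rm in}\big). \tag{1}
$$

The function $O_t$ is $(2Gt/T)$-Lipschitz. We set $O_0=0$.

### 2.2 Existing Results for the Random-Order Model

**Smooth losses or low dimension.** For smooth losses, [3, 4] give the guarantees in Table 1. Without smoothness, one can run exponential weights on a $(D/T)$-net of $\mathcal X$. This gives regret $O(GD\sqrt{dT\log T})$, which is vacuous when $d\ge T$.

**Reduction to the SEA model.** Given the past, the next loss has mean $F_t^{\rm out}$. The results of [5, 9, 10] need this function to be convex, and convexity of $F$ does not imply that. For example, let half of the losses equal a function $g$ and the other half equal $-g$. Then $F=0$, while $F_t^{\rm out}$ is typically a nonzero multiple of $g$.

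**Key Challenge.** By (1), a learner must make both $F$ and $O_t$ small at its decision. A point that fits the past losses better than average must fit the remaining ones worse than average. Uniform convergence controls $O_t$ only at a cost in $d$. Without smoothness, an SGD trajectory can change substantially when one loss is replaced, so the stability argument of [4] is unavailable as well.

## 3 Bagged SGD for the Random-Order Model

An *i.i.d. learner* is a map $A_n:[T]^n\to\mathcal X$ that accesses its argument only through the corresponding losses. For $Z$ uniform on $[T]^n$, define

$$
V_n=\mathbb E\|A_n(Z)-\mathbb E A_n(Z)\|^2 .
$$

We run $A_n$ on losses that have already been seen, as follows. Given $S\subseteq[T]$ with $|S|\ge n$, draw $Y$ uniformly from $[T]^n$. Draw a uniformly random injection $\iota$ from the set of distinct entries of $Y$ into $S$, and let

$$
\mathrm{Resample}(S)=(\iota(Y_1),\dots,\iota(Y_n)).
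$$

The vector $Y$ only determines the pattern of repetitions.

> **Algorithm 1: $\mathrm{Bag}(n,K)$**
>
> **Input:** a learner $A_n$, an ensemble size $K$, and the first $2n-1$ losses.
> 1. Draw $\tau$ uniformly from $\{n,\dots,2n-1\}$.
> 2. Draw $Z^1,\dots,Z^K$ independently from $\mathrm{Resample}(P_\tau)$.
> 3. Return $\hat x=\frac1K\sum_{l=1}^K A_n(Z^l)$.

Let $\bar x_t$ be the mean of $A_n(\mathrm{Resample}(P_t))$ given $P_t$. The analysis rests on two inequalities:

$$
\mathbb E\,O_t(\bar x_t)\le\frac{2Gt}{T}\,\mathbb E\|\bar x_{t+1}-\bar x_t\|,
\qquad
\sum_{t=n}^{T-1}\mathbb E\|\bar x_{t+1}-\bar x_t\|^2\le V_n .
$$

The first charges overfitting to movement. The second bounds the total movement, however unstable $A_n$ may be. The random time $\tau$ selects a step at which the movement is small on average.

**Theorem 3.1.** Under Assumptions 2.1 and 2.3, for every i.i.d. learner $A_n$ and every round $t$ with $2n\le t\le T$, the output of Algorithm 1 satisfies

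$$
\mathbb E f_{\pi(t)}(\hat x)\le \mathbb E F(A_n(Z))+\frac{4Gn}{T}\sqrt{V_n}\Big(\frac1{\sqrt n}+\frac1{\sqrt K}\Big).
$$

We take $A_n$ to be projected SGD from a fixed point $y_1\in\mathcal X$:

$$
y_{j+1}=\Pi_{\mathcal X}\big(y_j-\eta_j\nabla f_{Z_j}(y_j)\big),\qquad A_n(Z)=\sum_{j=1}^n\omega_jy_j. \tag{2}
$$

In the convex case, $\eta_j=D/(G\sqrt n)$ and $\omega_j=1/n$. In the strongly convex case we follow [23] and use $\eta_j=2/(\lambda(j+1))$ and $\omega_j=2j/(n(n+1))$.

> **Algorithm 2: Bagged SGD**
> 1. Play $y_1$ in round 1.
> 2. For $n=1,2,4,\dots$ with $2n\le T$, compute $\mathrm{Bag}(n,n)$ and play it in rounds $2n,\dots,\min\{4n-1,T\}$.

**Theorem 3.2.** Bagged SGD uses at most $T^2$ gradient evaluations and projections.

(i) Under Assumptions 2.1, 2.2 and 2.3, $\ \mathbb E[\mathfrak R_T(x^*)]\le 26\,GD\sqrt T$.

(ii) Under Assumptions 2.1 and 2.4, $\ \mathbb E[\mathfrak R_T(x^*)]\le (4\log_2T+17)\,G^2/\lambda$.

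**Remark 3.3 (Optimality).** Conditioned on its multiset of values, an i.i.d. sequence is in uniformly random order. The i.i.d. lower bounds $\Omega(GD\sqrt T)$ [24] and $\Omega(G^2\log T/\lambda)$ [25] therefore apply. Both parts of Theorem 3.2 are minimax optimal up to absolute constants.

The regret degrades gradually with a smaller computational budget.

**Corollary 3.4.** Let $T\ge3$ and $T\le Q\le T^2$. Under Assumptions 2.1, 2.2 and 2.3, expected regret $O(GD\,T^{3/4}Q^{-1/8})$ is attainable with $Q$ gradient evaluations in total. In particular, $T$ evaluations give $O(GDT^{5/8})$.

## 4 Comparator-adaptive Algorithm for the Random-Order Model

Now let $\mathcal X$ contain the origin and be possibly unbounded. The overhead in Theorem 3.1 scales with the spread of the learner's output, which need not be comparable to $\|u\|$. As in [5], we therefore restrict base learner $j$ to $\mathcal X_j=\{x\in\mathcal X:\|x\|\le2^j\}$. Since the individual losses are non-convex, the meta-algorithm samples one base decision instead of averaging them.

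> **Algorithm 3: Comparator-adaptive Bagged SGD**
>
> **Initialize:** for $j\in[T]$, start Algorithm 2 on $\mathcal X_j$ with $D=2^{j+1}$. Set $p_{1,j}\propto4^{-j}$ and $\mu_j=\sqrt{j/T}/(2^{j+1}G)$.
>
> In round $t$:
> 1. Collect the base decisions $x_t^j$, draw $J_t\sim p_t$, and play $x_t^{J_t}$.
> 2. Pass $f_{\pi(t)}$ to all base learners, and set $\ell_{t,j}=f_{\pi(t)}(x_t^j)-f_{\pi(t)}(0)$.
> 3. Set $p_{t+1,j}=p_{t,j}\exp\big(-\mu_j(\ell_{t,j}+\mu_j\ell_{t,j}^2-\nu_t)\big)$, where $\nu_t\in\mathbb R$ makes the weights sum to one.

**Theorem 4.1.** Under Assumptions 2.1 and 2.3, Algorithm 3 satisfies, for every $u\in\mathcal X$,

$$
\mathbb E[\mathfrak R_T(u)]=O\Big(G(1+\|u\|)\sqrt{T\log(2+\|u\|)}\Big).
$$

## 5 Single-pass Algorithms for the Random-Order Model

The algorithms above evaluate old losses at new points. Call an algorithm *single-pass with $q$ queries* if it accesses $f_{\pi(t)}$ only in round $t$, after playing $x_t$, at up to $q$ adaptively chosen points of $\mathcal X$. A query returns the value and all existing derivatives. Memory, computation and randomness are unrestricted.

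**Theorem 5.1.**

(i) There are single-pass algorithms with one gradient query per round that attain expected regret $O(GDT^{2/3})$ under Assumptions 2.1, 2.2 and 2.3, and $O(G^2T^{1/3}/\lambda)$ under Assumptions 2.1 and 2.4.

(ii) There is an absolute constant $c>0$ with the following property. For all $T\ge27$ and $q\ge1$ there is a dimension $d$ such that every randomized single-pass algorithm with $q$ queries, on a ball of diameter $D$ in $\mathbb R^d$, has

$$
\mathbb E[\mathfrak R_T(x^*)]\ge c\,GD\,T^{2/3}
$$

for some $C^\infty$ losses satisfying Assumptions 2.1 and 2.3. On a ball of suitable radius $\Theta(GT^{-1/3}/\lambda)$, the same statement holds under Assumptions 2.1 and 2.4 with the bound $c\,G^2T^{1/3}/\lambda$.

The hard instance has three hidden directions, which must be found in order. Each loss gives a weak hint about the first, so finding it requires combining about $T^{2/3}$ losses. The second direction is then revealed, but only together with a small tag that names about $T^{2/3}$ strictly earlier losses. At a point that has advanced along the second direction, $F$ has slope of order $T^{-1/3}$ along the third. Near that point, we assign all of this slope to the losses named by the tag. There are enough of them to keep each loss Lipschitz, and a single-pass algorithm can no longer query any of them.

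**Remark 5.2 (Shuffling versus sampling with replacement).** The proof also shows that any point output at the end of the pass has expected optimization error $\Omega(GDT^{-1/3})$ on $F$. In contrast, $T$ steps of SGD with replacement reach error $GD/\sqrt T$.

## 6 Conclusions and Future Work

With Lipschitz losses and a convex average, the random-order model has the same dimension-free minimax regret as the i.i.d. model. Attaining it through local queries requires returning to earlier losses.

Several questions remain. We do not know whether $o(T^2)$ gradient evaluations suffice for regret $O(\sqrt T)$. Our upper bounds hold in expectation and use knowledge of $T$. The lower bound needs a dimension at least exponential in $T^{2/3}$, and we do not know whether polynomial dimension is enough.

## References

[1] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

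[2] E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.

[3] D. Garber, G. Korcia, K. Y. Levy. Online convex optimization in the random order model. ICML, 2020.

[4] U. Sherman, T. Koren, Y. Mansour. Optimal rates for random order online optimization. NeurIPS, 2021.

[5] S. Wang, A. Barik, P. Zhao, V. Y. F. Tan. Parameter-free algorithms for the stochastically extended adversarial model. NeurIPS, 2025.

[6] J. Dong, Y. Yoshida. A batch-to-online transformation under random-order model. NeurIPS, 2023.

[7] S. Sakaue, Y. Yoshida. From average sensitivity to small-loss regret bounds under random-order model. arXiv:2602.09457, 2026.

[8] M. Bernasconi, A. Celli, R. Colini-Baldeschi, F. Fusco, S. Leonardi, M. Russo. Online learning in the random-order model. ICML, 2025.

[9] S. Sachs, H. Hadiji, T. van Erven, C. Guzmán. Between stochastic and adversarial online convex optimization: Improved regret bounds via smoothness. NeurIPS, 2022.

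[10] S. Chen, Y.-J. Zhang, W.-W. Tu, P. Zhao, L. Zhang. Optimistic online mirror descent for bridging stochastic and adversarial online convex optimization. *JMLR*, 2024.

[11] Y. Zhao, A. Jacobsen, N. Cesa-Bianchi, P. Zhao. Gradient-variation regret bounds for unconstrained online learning. arXiv:2604.11151, 2026.

[12] C.-K. Chiang, T. Yang, C.-J. Lee, M. Mahdavi, C.-J. Lu, R. Jin, S. Zhu. Online optimization with gradual variations. COLT, 2012.

[13] V. Syrgkanis, A. Agarwal, H. Luo, R. Schapire. Fast convergence of regularized learning in games. NeurIPS, 2015.

[14] D. Foster, S. Kale, M. Mohri, K. Sridharan. Parameter-free online learning via model selection. NeurIPS, 2017.

[15] L. Chen, H. Luo, C.-Y. Wei. Impossible tuning made possible: A new expert algorithm and its applications. COLT, 2021.

[16] L. Breiman. Bagging predictors. *Machine Learning*, 1996.

[17] J. Soloff, R. F. Barber, R. Willett. Bagging provides assumption-free stability. *JMLR*, 2024. See also their Stability via resampling: Statistical problems beyond the real line, 2024.

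[18] W. Hoeffding. The strong law of large numbers for U-statistics. Technical report, University of North Carolina, 1961.

[19] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[20] R. T. Rockafellar, S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2000.

[21] M. Schliserman, U. Sherman, T. Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. ALT, 2025.

[22] I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni, D. Roy. Information complexity of stochastic convex optimization: Applications to generalization, memorization, and tracing. ICML, 2024.

[23] S. Lacoste-Julien, M. Schmidt, F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

[24] F. Orabona. A modern introduction to online learning. arXiv:1912.13213.

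[25] E. Hazan, S. Kale. Beyond the regret minimization barrier: Optimal algorithms for stochastic strongly-convex optimization. *JMLR*, 2014.

## A Omitted Details of Section 3

### A.1 Auxiliary Lemmas

For $|S|\ge n$, let $\Phi(S)=\mathbb E A_n(\mathrm{Resample}(S))$, so that $\bar x_t=\Phi(P_t)$.

**Lemma A.1.** (i) For $t\ge n$, $\mathrm{Resample}(P_t)$ is uniform on $[T]^n$. (ii) For $|S|>n$, $\ \Phi(S)=\frac1{|S|}\sum_{i\in S}\Phi(S\setminus\{i\})$.

*Proof.* Condition on $Y$. By symmetry, a uniform injection into a uniformly random subset of a given size is a uniform injection into the whole set. This proves (ii). It also shows that in (i), $\iota$ is distributed as the restriction of a uniform permutation of $[T]$ that is independent of $Y$. Applying such a permutation to the entries of $Y$ preserves the uniform law. ∎

**Lemma A.2.** $\sum_{t=n}^{T-1}\mathbb E\|\bar x_{t+1}-\bar x_t\|^2\le V_n$.

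*Proof.* Given $P_{t+1}$, the set $P_t$ is obtained by deleting a uniformly random element. Lemma A.1(ii) gives $\mathbb E[\bar x_t\mid P_{t+1}]=\bar x_{t+1}$. Hence

$$
\mathbb E\|\bar x_{t+1}-\bar x_t\|^2=\mathbb E\|\bar x_t\|^2-\mathbb E\|\bar x_{t+1}\|^2 ,
$$

and the sum telescopes. By Lemma A.1(i), $\bar x_T=\mathbb EA_n(Z)$. By the same lemma and Jensen's inequality, $\mathbb E\|\bar x_n\|^2\le\mathbb E\|A_n(Z)\|^2$. ∎

**Lemma A.3.** For $n\le t<T$, $\ \mathbb E\,O_t(\bar x_t)\le\frac{2Gt}T\,\mathbb E\|\bar x_{t+1}-\bar x_t\|$.

*Proof.* Given $P_t$, the index $\pi(t)$ is uniform in $P_t$ and $\pi(t+1)$ is uniform outside it. Let $\bar x_t'=\Phi(P_{t+1}\setminus\{\pi(t)\})$. Exchanging positions $t$ and $t+1$ preserves the law of $\pi$, exchanges $\bar x_t$ with $\bar x_t'$, and fixes $\bar x_{t+1}$. Therefore

$$
\begin{aligned}
\mathbb E\big[F_t^{\rm out}(\bar x_t)-F_t^{\rm in}(\bar x_t)\big]
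&=\mathbb E\big[f_{\pi(t+1)}(\bar x_t)-f_{\pi(t)}(\bar x_t)\big]\\
&=\mathbb E\big[f_{\pi(t+1)}(\bar x_t)-f_{\pi(t+1)}(\bar x_t')\big]\\
&\le G\,\mathbb E\|\bar x_t-\bar x_t'\|\le2G\,\mathbb E\|\bar x_t-\bar x_{t+1}\|.
\end{aligned}
$$

Multiplying by $t/T$ proves the claim. ∎

The next lemma is the standard SGD analysis. We allow a bias for use in Appendix C.

**Lemma A.4.** Suppose the gradients used in (2) have norm at most $G$, and that their conditional means given the past are within distance $b$ of $\nabla F(y_j)$. Let $\Delta_j=\mathbb EF(y_j)-F(x^*)$.

(i) In the convex case, $\sum_j\omega_j\Delta_j\le GD/\sqrt n+bD$.

(ii) In the strongly convex case with $b=0$, $\ \sum_j\omega_j\Delta_j\le2G^2/(\lambda n)$.

(iii) In the strongly convex case with general $b$,

$$
\sum_j\omega_j\Delta_j\le\frac{4G^2}{\lambda n}+\frac{2b^2}\lambda,
\qquad
\sum_j\Delta_j\le\frac{2G^2\ln(n+1)+2nb^2}{\lambda}.
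$$

*Proof.* Let $d_j=\mathbb E\|y_j-x^*\|^2$, and take $\lambda=0$ in the convex case. Nonexpansiveness of the projection and (strong) convexity give

$$
\Delta_j\le\frac{d_j-d_{j+1}}{2\eta_j}-\frac\lambda2d_j+\frac{\eta_jG^2}2+b\,\mathbb E\|y_j-x^*\|.
$$

Averaging over $j$ proves (i). In the strongly convex case, the first three terms equal

$$
\frac\lambda4\big((j-1)d_j-(j+1)d_{j+1}\big)+\frac{G^2}{\lambda(j+1)}.
$$

The terms involving $d_j$ have a nonpositive sum, both with weights $j$ and with weights $1$. Summing with weights $j$ proves (ii). For (iii), use

$$
b\|x-x^*\|\le\frac{b^2}\lambda+\frac\lambda4\|x-x^*\|^2\le\frac{b^2}\lambda+\frac{F(x)-F(x^*)}2, \tag{3}
$$

move $\Delta_j/2$ to the left, and sum with each of the two weightings. ∎

### A.2 Proof of Theorem 3.1

Condition on $\tau=s$, so that $s<t$. Given $\pi(1),\dots,\pi(s)$ and the algorithm's coins, $\pi(t)$ is uniform outside $P_s$. By (1),

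$$
\mathbb Ef_{\pi(t)}(\hat x)=\mathbb EF(\hat x)+\mathbb E\,O_s(\hat x).
$$

Convexity of $F$ and Lemma A.1(i) give $\mathbb EF(\hat x)\le\mathbb EF(A_n(Z))$.

Given $P_s$, the $K$ runs are independent with mean $\bar x_s$. The law of total variance then gives $\mathbb E\|\hat x-\bar x_s\|^2\le V_n/K$. Since $O_s$ is $(2Gs/T)$-Lipschitz and $s\le2n$, Lemma A.3 yields

$$
\mathbb E\,O_s(\hat x)\le\frac{4Gn}T\Big(\mathbb E\|\bar x_{s+1}-\bar x_s\|+\sqrt{V_n/K}\Big).
$$

Finally, average over $s\in\{n,\dots,2n-1\}$. By Cauchy–Schwarz and Lemma A.2, the average of $\mathbb E\|\bar x_{s+1}-\bar x_s\|$ is at most $\sqrt{V_n/n}$. ∎

### A.3 Proof of Theorem 3.2

Epoch $n$ uses at most $n^2$ gradient steps and lasts at most $2n$ rounds. The values of $n$ are the powers of two up to $T/2$. Hence there are at most $\log_2T$ epochs and at most $T^2$ steps. For i.i.d. indices, Lemma A.4 applies with $b=0$.

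(i) We have $V_n\le D^2$. By Theorem 3.1, a round of epoch $n$ has expected regret at most

$$
\frac{GD}{\sqrt n}+\frac{8GD\sqrt n}T\le\frac{5GD}{\sqrt n}.
$$

The total is at most $GD+10GD\sqrt{T/2}\,/(1-2^{-1/2})\le26\,GD\sqrt T$.

(ii) Strong convexity and Lemma A.4(ii) give $V_n\le\mathbb E\|A_n(Z)-x^*\|^2\le4G^2/(\lambda^2n)$. A round of epoch $n$ therefore has expected regret at most

$$
\frac{2G^2}{\lambda n}+\frac{16G^2}{\lambda T}.
$$

The first term contributes at most $4G^2/\lambda$ per epoch, and the second at most $16G^2/\lambda$ overall. Round 1 contributes $F(y_1)-F(x^*)\le G^2/(2\lambda)$. ∎

### A.4 Proof of Corollary 3.4

Let $N$ be the largest power of two not exceeding $T^{1/2}Q^{1/4}/2$, and let $K=\lfloor Q/(2N)\rfloor$. Then $2N\le T$ and $K\ge1$. Run Algorithm 2 with $\mathrm{Bag}(n,K)$ for $n\le N$, and play the last output until round $T$. This uses at most $2NK\le Q$ gradients. By Theorem 3.1, the expected regret is

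$$
O\Big(GD\Big(\frac T{\sqrt N}+\sqrt N+\frac N{\sqrt K}\Big)\Big)=O\big(GD\,T^{3/4}Q^{-1/8}\big).\qquad∎
$$

## B Omitted Details of Section 4

### B.1 Auxiliary Lemma

The following bound is of the type proved in [15]. We include a direct proof.

**Lemma B.1.** For every $j\in[T]$, $\ \sum_t(\langle p_t,\ell_t\rangle-\ell_{t,j})\le8G\,2^j\sqrt{jT}$.

*Proof.* We have $|\ell_{t,i}|\le2^iG$, so $|\mu_i\ell_{t,i}|\le1/2$. Use $1-a\le e^{-a}$ for all real $a$, and $e^{-a-a^2}\le1-a$ for $|a|\le1/2$. These give

$$
p_{t+1,i}(1-\mu_i\nu_t)\le p_{t+1,i}e^{-\mu_i\nu_t}\le p_{t,i}(1-\mu_i\ell_{t,i}).
$$

Dividing by $\mu_i$ and summing over $i$ gives

$$
\langle p_t,\ell_t\rangle\le\nu_t+\sum_i\frac{p_{t,i}-p_{t+1,i}}{\mu_i}.
$$

Unrolling the update of coordinate $j$ gives

$$
\sum_t\nu_t=\sum_t(\ell_{t,j}+\mu_j\ell_{t,j}^2)+\frac1{\mu_j}\ln\frac{p_{T+1,j}}{p_{1,j}}.
$$

Since $4^{-i}\le p_{1,i}\le4^{1-i}$, the regret against $j$ is at most

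$$
\mu_jT4^jG^2+\frac{j\ln4}{\mu_j}+\sum_i\frac{p_{1,i}}{\mu_i}
\le\Big(\frac12+2\ln4\Big)G2^j\sqrt{jT}+8G\sqrt T\le8G\,2^j\sqrt{jT}.\qquad∎
$$

### B.2 Proof of Theorem 4.1

The weights and the base decisions do not depend on the draws $J_t$. Hence the expected loss in round $t$ is $\mathbb E[\langle p_t,\ell_t\rangle+f_{\pi(t)}(0)]$. For $u\in\mathcal X_j$, Lemma B.1 and Theorem 3.2(i) give

$$
\mathbb E[\mathfrak R_T(u)]\le 8G2^j\sqrt{jT}+52\,G2^j\sqrt T\le60\,G2^j\sqrt{jT}.
$$

**Case 1: $\|u\|\le2^T$.** Choose the smallest $j\ge1$ with $\|u\|\le2^j$. Then $2^j\le2(1+\|u\|)$, and the claim follows.

**Case 2: $\|u\|>2^T$.** Here $\mathfrak R_T(u)\le\mathfrak R_T(0)+GT\|u\|$ and $T\le\sqrt{T\log_2\|u\|}$. Case 1 applied to the origin completes the proof. ∎

## C Omitted Details of Section 5

### C.1 Proof of Theorem 5.1(i)

Let $n=\lceil T^{2/3}\rceil$. Run (2) with $Z_j=\pi(j)$, playing $y_j$ in round $j\le n$. Play $\sum_j\omega_jy_j$ in all later rounds. By (1), Lemma A.4 applies with $b=2Gn/T\le6G/\sqrt n$.

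Each decision $x_t$ is determined by the first $s=\min\{t-1,n\}$ losses. Since $O_s$ is $b$-Lipschitz,

$$
\mathbb E\big[f_{\pi(t)}(x_t)-f_{\pi(t)}(x^*)\big]\le\mathbb E\big[F(x_t)-F(x^*)+b\|x_t-x^*\|\big].
$$

In the convex case, Lemma A.4(i) bounds the sum over $t$ by $T(GD/\sqrt n+2bD)=O(GDT^{2/3})$. In the strongly convex case, (3) and Lemma A.4(iii) bound it by $O\big(\frac{G^2}\lambda(\ln(n+1)+T/n)\big)=O(G^2T^{1/3}/\lambda)$. ∎

### C.2 The Hard Instance

Set

$$
k=\lceil T^{2/3}\rceil,\qquad\kappa=1-\frac kT\ge\frac12,\qquad\varepsilon=\frac{2^{-11}}{\sqrt k},\qquad\rho=\frac{\min\{\varepsilon,1/T\}}{100}.
$$

Throughout, $S$ ranges over the $M=\binom Tk$ subsets of $[T]$ of size $k$. Let $H$ be a Euclidean space of dimension $d_0=3+T+M$, with orthonormal basis $e_1,e_2,e_3,(z_j)_{j\in[T]},(z'_S)_S$ and closed unit ball $B$.

We write $\zeta$ for a random vector, of whatever dimension is needed, whose coordinates are independent and have a $C^\infty$ density supported in $[-1,1]$. Every expectation and probability in Sections C.2 and C.3 is over $\zeta$. Ties are broken in a fixed order. Two small parameters, $\delta$ and then $\gamma$, are chosen below.

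**Step 1: non-convex pieces with a convex average.** For $a\in\mathbb R^T$, let $a_{(k+1)}$ be its $(k+1)$-th largest entry. For $s,r\in\mathbb R$, define

$$
m=\min\big\{\max\{a_{(k+1)},4\varepsilon\},\,s,\,r\big\},\qquad\varphi_i(a,s,r)=(m-a_i)_+-\kappa m .
$$

The function $\varphi_i$ is $2$-Lipschitz in the sup norm and $1$-Lipschitz in $r$.

The convex function $m'\mapsto\frac1T\sum_i(m'-a_i)_+-\kappa m'$ has right derivative $(k-\#\{i:a_i>m'\})/T$, so it is minimized at $a_{(k+1)}$. Hence, for $s,r\ge4\varepsilon$,

$$
\frac1T\sum_i\varphi_i(a,s,r)=\min_{4\varepsilon\le m'\le\min\{s,r\}}\Big[\frac1T\sum_i(m'-a_i)_+-\kappa m'\Big]. \tag{4}
$$

This is a partial minimum of a jointly convex function over a convex set. It is therefore convex on $\{s,r\ge4\varepsilon\}$.

**Step 2: hints and tags.** Define the vectors

$$
w_j=z_j+32\varepsilon e_1,\qquad v_S=4\varepsilon e_2+\delta z'_S .
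$$

Let $S_i(a)$ be the set of indices of the $k$ largest entries among $(a_j)_{j\ne i}$. For $\xi\in H$, put

$$
a_j(\xi)=\langle w_j,\xi\rangle,\qquad s_i(\xi)=12\varepsilon+\big\langle\mathbb E\,v_{S_i(a(\xi)+\rho\zeta)},\,\xi\big\rangle,\qquad r(\xi)=13\varepsilon+4\varepsilon\langle e_3,\xi\rangle,
$$

$$
g_i(\xi)=\mathbb E\,\varphi_i\big((a(\xi),s_i(\xi),r(\xi))+\rho\zeta\big),\qquad\bar g=\frac1T\sum_ig_i .
$$

Both expectations are convolutions with a smooth, compactly supported density. Thus $g_i$ is $C^\infty$ jointly in $(\xi,\delta)$.

At $\delta=0$, all the $s_i$ equal the affine function $12\varepsilon+4\varepsilon\langle e_2,\xi\rangle$, and $s_i,r\ge8\varepsilon$ on $B$. Then $\bar g$ is convex on $B$ by (4), and $\|\nabla g_i\|\le4$ because $\|w_j\|\le2$. By compactness of $B$, we can fix $\delta\in(0,\rho]$ such that

$$
\nabla^2\bar g\succeq-\frac\varepsilon2I\quad\text{and}\quad\|\nabla g_i\|\le5\qquad\text{on }B. \tag{5}
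$$

Only $r$ depends on the $e_3$-coordinate, so $|\langle e_3,\nabla\bar g\rangle|\le4\varepsilon$.

**Step 3: reassigning the last slope.** Let $\rho'=\delta/(10M)$ and

$$
b_i(\xi)=\frac1k\Pr\Big[i\in\arg\max_S\big(\langle z'_S,\xi\rangle+\rho'\zeta_S\big)\Big],
$$

where the event is that $i$ belongs to the maximizing set $S$. These functions are $C^\infty$, with $0\le b_i\le1/k$ and $\sum_ib_i=1$.

For $\gamma\in(0,\rho']$, let $\chi:\mathbb R\to\mathbb R$ be a $C^\infty$ function with $\chi=0$ on $[-\gamma,\gamma]$, $\ 0\le\chi'\le1$ everywhere, and $\chi'=1$ outside $[-2\gamma,2\gamma]$. Let $\Omega:H\to H$ apply $\chi$ to the $e_3$-coordinate and leave the other coordinates unchanged. Then $\Omega$ is $1$-Lipschitz, maps $B$ into $B$, and moves each point by at most $2\gamma$. Define

$$
E=\bar g-\bar g\circ\Omega,\qquad h_i=g_i\circ\Omega+Tb_iE .
$$

Since $\sum_ib_i=1$, we have $\frac1T\sum_ih_i=\bar g$.

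On $B$ we have $|E|\le8\varepsilon\gamma$ and

$$
\nabla E(\xi)=\nabla\bar g(\xi)-\nabla\bar g(\Omega\xi)+\big(1-\chi'(\langle e_3,\xi\rangle)\big)\langle e_3,\nabla\bar g(\Omega\xi)\rangle e_3 .
$$

Consequently, on $B$,

$$
\|\nabla h_i\|\le5+\frac Tk\Big(4\varepsilon+2\gamma\sup_B\|\nabla^2\bar g\|\Big)+8\varepsilon\gamma T\sup_B\|\nabla b_i\|.
$$

Here $4\varepsilon T/k\le2^{-9}$, and neither $\bar g$ nor $b_i$ depends on $\gamma$. We fix $\gamma$ small enough that $\|\nabla h_i\|\le6$ on $B$ for every $i$.

### C.3 Auxiliary Lemma

**Lemma C.1.** Let $i\in P\subseteq[T]$ and

$$
W=\operatorname{span}\big(\{w_j:j\in P\}\cup\{v_S:S\subseteq P\setminus\{i\}\}\big).
$$

Let $\xi\in B$, let $\xi^\circ$ be its orthogonal projection onto $W$, and suppose $\|\xi-\xi^\circ\|\le\gamma$. Then

$$
h_i(\xi)=h_i(\xi^\circ)\ge-13\kappa\varepsilon-\rho.
$$

*Proof.* Write $\xi^\circ=\sum_jc_jw_j+\sum_Sc_Sv_S$, with $c_j=0$ for $j\notin P$ and $c_S=0$ for $S\not\subseteq P\setminus\{i\}$. Since $e_3\perp W$, we have $|\langle e_3,\xi\rangle|\le\gamma$, and so $r(\Omega\xi)=13\varepsilon$.

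*We first show that $b_i(\xi)E(\xi)=0$.*

Suppose $\langle e_2,\xi^\circ\rangle<1/8$. Then $s_j(\xi)\le12.5\varepsilon+2\rho$ for every $j$, while $r(\xi)$ and $r(\Omega\xi)$ are at least $13\varepsilon-\rho$. Since $5\rho<\varepsilon/2$, the argument $r$ exceeds the argument $s$ even after the perturbation $\rho\zeta$. It therefore does not affect $m$. Thus $g_j(\xi)=g_j(\Omega\xi)$ for all $j$, and $E(\xi)=0$.

Suppose instead that $\langle e_2,\xi^\circ\rangle\ge1/8$. Then $\sum_Sc_S\ge1/(32\varepsilon)\ge1$, so some $S$ has $\langle z'_S,\xi^\circ\rangle=\delta c_S\ge10\rho'$. Every $S$ containing $i$ has $\langle z'_S,\xi^\circ\rangle=0$. Passing to $\xi$ and adding $\rho'\zeta$ changes each of these coordinates by at most $2\rho'$. The maximizing set therefore never contains $i$, and $b_i(\xi)=0$.

In both cases,

$$
h_i(\xi)=\mathbb E\,\varphi_i\big((a(\xi),s_i(\xi),13\varepsilon)+\rho\zeta\big). \tag{6}
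$$

The same argument applies to $\xi^\circ$. In (6) we have $m\le13\varepsilon+\rho$, which proves the stated lower bound.

*We now show that (6) has the same value at $\xi$ and $\xi^\circ$.*

Since $\xi-\xi^\circ\perp W$,

$$
a_j(\xi)=a_j(\xi^\circ)\ \text{ for }j\in P,\qquad\langle v_S,\xi\rangle=\langle v_S,\xi^\circ\rangle\ \text{ for }S\subseteq P\setminus\{i\}. \tag{7}
$$

Both $a(\xi)+\rho\zeta$ and $a(\xi^\circ)+\rho\zeta$ lie within $3\rho$ of $a(\xi^\circ)$ in the sup norm. Let $\alpha$ be the $(k+1)$-th largest entry of $a(\xi^\circ)$.

**Case 1: $\alpha\le3\varepsilon$.** At both points, the perturbed order statistic is below $4\varepsilon$, and the perturbed arguments $s$ and $r$ are above $4\varepsilon$. So $m=4\varepsilon$, and $\varphi_i$ depends only on $a_i$. The claim follows from (7).

**Case 2: $\alpha>3\varepsilon$.** We have $a_j(\xi^\circ)=c_j+\alpha_0$, where $\alpha_0=2^{10}\varepsilon^2\sum_jc_j$. Also $\sum_jc_j^2\le1$, because $c_j=\langle z_j,\xi^\circ\rangle$. We claim that

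$$
\alpha\ge\alpha_0+100\rho. \tag{8}
$$

This is immediate if $\alpha_0\le\varepsilon$. Otherwise $\sum_jc_j>2^{-10}/\varepsilon=2\sqrt k$. If at most $k$ of the $c_j$ exceeded $1/T$, Cauchy–Schwarz would give $\sum_jc_j\le\sqrt k+1\le2\sqrt k$. So at least $k+1$ of them exceed $1/T\ge100\rho$, which proves (8).

All entries of $a(\xi^\circ)$ outside $P$ equal $\alpha_0$. By (8), in both perturbed vectors at least $k+1$ entries in $P$ exceed every entry outside $P$. Hence the $(k+1)$-th largest entry and the set $S_i$ are determined by the entries in $P$, and $S_i\subseteq P\setminus\{i\}$. By (7), $s_i(\xi)=s_i(\xi^\circ)$. For each $\zeta$, the values of $m$ and $a_i$ in (6) then agree at the two points. ∎

### C.4 Proof of Theorem 5.1(ii)

Let $U:H\to\mathbb R^d$ be a uniformly random linear isometry. On the unit ball of $\mathbb R^d$, define

$$
f_i(x)=h_i(U^\top x)+\frac\varepsilon2\|x\|^2 .
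$$

These losses are $C^\infty$, and their gradients have norm at most $7$. Their average is $F(x)=\bar g(U^\top x)+\frac\varepsilon2\|x\|^2$, which is $(\varepsilon/2)$-strongly convex by (5).

**The comparator.** At $\xi^*=(e_1+e_2+e_3)/2$ we have $a_j=16\varepsilon$, $s_i=14\varepsilon$ and $r=15\varepsilon$. Thus $\varphi_i=-14\kappa\varepsilon$ before the perturbation, and

$$
\min F\le F(U\xi^*)\le-14\kappa\varepsilon+2\rho+\tfrac38\varepsilon. \tag{9}
$$

**An idealized run.** Fix $\pi$ and the algorithm's random seed. Let $W_t$ be the subspace of Lemma C.1 for $P=P_t$ and $i=\pi(t)$, and let $\Pi_t$ be the orthogonal projection onto it. The subspace $W_t$ is spanned by the $w_j$ with $j\in P_t$ and the $v_S$ with $S\subseteq P_{t-1}$. In particular, these subspaces are nested.

In the idealized run, the queries of round $t$ are answered according to

$$
\tilde f_t(x)=h_{\pi(t)}(\Pi_tU^\top x)+\frac\varepsilon2\|x\|^2 .
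$$

Every point $x$ played or queried in round $t$ of this run is a function of $U\Pi_t$. Given $U\Pi_t$, the image under $U$ of any unit vector in $W_t^\perp$ is uniform on the unit sphere of $(UW_t)^\perp$. That space has dimension at least $d-d_0$. Hence

$$
\mathbb E_U\|(I-\Pi_t)U^\top x\|^2\le\frac{d_0}{d-d_0}.
$$

Let $\mathcal G$ be the event that, in every round $t$, all these points satisfy $\|(I-\Pi_t)U^\top x\|<\gamma$. Markov's inequality and a union bound give

$$
\Pr[\mathcal G^c]\le\frac{T(q+1)d_0}{\gamma^2(d-d_0)}.
$$

This tends to zero as $d\to\infty$, uniformly over algorithms.

**The real run.** By Lemma C.1, $f_{\pi(t)}=\tilde f_t$ on the open set where $\|x\|<1$ and $\|(I-\Pi_t)U^\top x\|<\gamma$. By continuity, their values and all their derivatives agree on its closure. Induction over the queries shows that the real and idealized runs coincide on $\mathcal G$.

On this event, Lemma C.1 and (9) give, in every round,

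$$
f_{\pi(t)}(x_t)-\min F\ge\kappa\varepsilon-\tfrac38\varepsilon-3\rho\ge\frac\varepsilon{11}.
$$

The regret is always at least $-14T$. For $d$ large enough in terms of $T$ and $q$, its expectation over $U$, $\pi$ and the seed is therefore at least $\varepsilon T/12$. Some fixed $U$ attains this bound.

**Rescaling.** On a ball of radius $R$, use the losses $x\mapsto\frac{GR}7f_i(x/R)$. They satisfy Assumption 2.1, their average is $\frac{G\varepsilon}{14R}$-strongly convex, and the expected regret is at least $GR\varepsilon T/84$. Recall that $\varepsilon=\Theta(T^{-1/3})$. Taking $R=D/2$ gives $\Omega(GDT^{2/3})$. Taking $R=G\varepsilon/(14\lambda)$ gives $\Omega(G^2T^{1/3}/\lambda)$. ∎

For Remark 5.2, treat the final output $x$ as one more query in round $T$. On $\mathcal G$ we have $|\langle e_3,U^\top x\rangle|\le\gamma$, so $m\le13\varepsilon+2\rho$ in the definition of every $g_i(U^\top x)$. Hence $F(x)\ge-13\kappa\varepsilon-2\rho$, and (9) gives $F(x)-\min F\ge\varepsilon/12$. The same rescaling yields the stated bound.
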